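# The Exact Worst Case of m-A* with Inconsistent Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm m-A* finds the $m$ best solutions of a search problem, and with a consistent heuristic it expands each node at most $m$ times. We determine what replaces this bound when the heuristic is only admissible and nodes are reopened. Consider finite graphs with non-negative costs, loops allowed, a start node with no incoming arc, and $N$ other non-goal nodes. For all $N$ and $m$, and under any rule for breaking ties in node selection, the worst-case number of expansions is exactly
$$1+Nm+(2^N-N-1)\,D(m),\qquad D(m)=\sum_{i=1}^m\lfloor m/i\rfloor=m\ln m+O(m).$$
The price of inconsistency is thus multiplied by Dirichlet's divisor sum, rather than by $m$. With Martelli's selection rule the exact worst case is $1+Nm+\binom N2D(m)$. Finally, for $m\ge2$, m-A* never makes more than $O(N^2m\log m)$ times as many expansions as a run of A* continued to the cost of the $m$-th solution, and this factor is tight.

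## 1 Introduction

Best-First Search extends naturally from one solution to many. Algorithm m-A* (Dechter, Flerova, and Marinescu 2012) keeps up to $m$ paths to every node and runs until $m$ goal paths have been selected. Its authors show that a consistent heuristic limits each node to $m$ expansions, and remark that admissible heuristics can be accommodated as they are in A*. In this paper we ask how many expansions that extension makes.

For $m=1$ the worst case is exponential in the number of nodes. For larger $m$ one might expect to pay this price $m$ times, once per stored path. One might also fear a new factor of $m$ at every level of nested reopening. Neither is right. A single inconsistent arc can force about $m\ln m$ expansions of a node, but nesting never produces a second logarithm.

Our contributions are as follows. 1) We associate a partial order with the heuristic and show (in Section 3) that a node $a$ is expanded at most $m+\chi(a)D(m)$ times, where $\chi(a)$ counts the chains above $a$. 2) For every partial order, we give an instance that attains this bound at all nodes at once. 3) We show (in Section 4) that Martelli's selection rule replaces chains by single nodes, but leaves the factor $D(m)$ intact. 4) We prove (in Section 5) a tight polynomial bound on the ratio between m-A* and a continued run of A* on the same instance.

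Two earlier results are closest to ours. Each is a boundary case of Theorem 1.

- Johnson (1973) and Martelli (1977) established the exponential worst case for $m=1$. Our extremal graphs add loops to graphs of their kind.
- Dechter, Flerova, and Marinescu (2012) give the bound of $m$ expansions per node for consistent heuristics, where our partial order is empty.

## 2 Background

The search space is a finite directed graph with arc costs $c\ge0$. Loops and parallel arcs are allowed, and paths may repeat nodes. Goal nodes have no outgoing arcs. The start node $n_0$ is not a goal and has no incoming arcs, which can always be arranged by adding one node. The remaining $N$ nodes are *inner*. We write $C_i^*$ for the cost of the $i$-th best path from $n_0$ to a goal.

A *copy* of a node $n$ is a path $\pi$ from $n_0$ to $n$. Its cost is $g(\pi)$, and $f(\pi)=g(\pi)+h(n)$. The heuristic $h$ is *admissible* if $0\le h(n)\le h^*(n)$, where $h^*(n)$ is the least cost from $n$ to a goal.

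A path $W$ from $u$ to $v$ has *reduced cost* $\hat c(W)=c(W)+h(v)-h(u)$, so that $f(\pi W)=f(\pi)+\hat c(W)$. A node is *inconsistent* if some arc leaving it has negative reduced cost. For nonempty $W$, let $\mathrm{peak}(W)$ be the largest reduced cost of a nonempty prefix of $W$.

A *descent* is a nonempty path between inner nodes whose peak is negative. We write $u\succ v$ if there is a descent from $u$ to $v$. Descents can be concatenated, and a closed path has non-negative reduced cost. Hence $\succ$ is a strict partial order, which we call the *descent order*. For an inner node $a$, let

- $\beta(a)$ be the number of nodes $u\succ a$;
- $\chi(a)$ be the number of chains $u_1\succ\dots\succ u_l\succ a$ with $l\ge1$.

The divisor sum $D(m)$ counts the pairs of positive integers $(i,r)$ with $ir\le m$. For example, $D(10)=27$ and $D(100)=482$.

## 3 Best-First Search with an Inconsistent Heuristic

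### 3.1 Algorithm m-A* with Reopening

The original algorithm refuses further copies of a node once it holds $m$ of them. Reopening means keeping the $m$ cheapest instead. For $m=1$ this gives A*.

> **Algorithm 1: m-A\* with reopening**
>
> 1. Put the trivial path at $n_0$ in OPEN.
> 2. If OPEN is empty, stop. Otherwise *select* a copy $\pi$ of minimum $f$ in OPEN, breaking ties arbitrarily, and move it to CLOSED.
> 3. If $\pi$ ends at a goal, output it. Stop if it is the $m$-th output, and otherwise go to step 2.
> 4. *Expand* $\pi$. For each arc $e$ leaving its last node, put $\pi e$ in OPEN. If OPEN and CLOSED now hold $m+1$ copies of the head of $e$, drop one of largest cost, taking it from OPEN if possible. Then go to step 2.

Call a copy $\pi$, generated or not, *covered* once either $\pi$ itself or $m$ copies of its node of cost at most $g(\pi)$ have been selected. The following facts do not depend on the selection rule in step 2.

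**Lemma 1.**
*(a) When $\pi$ is selected, fewer than $m$ copies of its node of cost at most $g(\pi)$ have been selected before.*

*(b) Suppose that, between two iterations, every copy in OPEN has $f>F$. If $\pi$ has been expanded and $f(\pi)+\mathrm{peak}(W)\le F$, then $\pi W$ is covered.*

*Proof.* (a) Otherwise one of $m$ such earlier copies, say $\sigma$, has been dropped from CLOSED. Just after that, the $m$ stored copies cost at most $g(\sigma)$, and those in OPEN cost strictly less. Step 4 preserves this condition. So $\pi$ cannot be selected later.

(b) First, any generated copy $\sigma$ with $f(\sigma)\le F$ is covered. It is not in OPEN, so it was selected or dropped. If it was dropped, the $m$ stored copies of its node cost at most $g(\sigma)$, and so all of them are in CLOSED.

Now proceed along $W$. Let $Ve$ be a prefix of $W$ with $\pi V$ covered. If $\pi V$ was expanded, then $\pi Ve$ was generated and is covered. Otherwise $m$ copies $\sigma_i$ of the same node, costing at most $g(\pi V)$, were expanded. All the $\sigma_ie$ were then generated and are covered, which implies that $\pi Ve$ is covered. ∎

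We record correctness for completeness. Termination follows from Theorem 1 below.

**Proposition 1.** *If $h$ is admissible and there are at least $m$ solutions, the $i$-th output costs $C_i^*$, and every selected copy has $f\le C_m^*$.*

*Proof.* Suppose that OPEN has no copy with $f\le C_i^*$. By admissibility and Lemma 1(b), each of the $i$ best solutions is covered, so $i$ solutions have already been output. Hence every selection up to and including the $i$-th output has $f\le C_i^*$. Since the outputs are distinct paths, their costs are exactly $C_1^*,\dots,C_m^*$. ∎

### 3.2 Phases and Families

Fix any finite initial segment of a run, and list its expansions in order. The *phase* of an expanded inner copy $x$ is the longest block of expansions directly following $x$ that all have $f<f(x)$. The phase of the start copy is the whole rest of the list.

Phases are nested, so they define a tree. The phase of $x$ splits into consecutive blocks, each consisting of a *child* of $x$ followed by that child's phase. We say that the expansions in a block *belong to* that child. The $f$-values of the children of $x$ are non-decreasing in time.

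The children of $x$ that are copies of one node $u$ form a *family of type $u$*. Its members have non-decreasing costs, so by Lemma 1(a) there are at most $m$ of them.

**Lemma 2.** *Let $x$ be an expanded copy of an inner node $u$.*

*(a) Every copy in the phase of $x$ is $xW$ for a descent $W$. If it belongs to the child $z$ of $x$, then $f(z)=f(x)+\mathrm{peak}(W)$.*

*(b) Let $W$ be a descent from $u$ to $a$. If a copy of $a$ of cost at least $g(xW)$ is expanded after the phase of $x$, then $xW$ is expanded in the phase of $x$.*

*Proof.* (a) When $x$ is selected, everything in OPEN has $f\ge f(x)$. So each copy in the phase is generated by $x$ or by an earlier copy in the phase, and the first claim follows by induction. It also shows that $z$ is a prefix of $xW$. Prefixes strictly between $x$ and $z$ belong to earlier children, and prefixes beyond $z$ lie in the phase of $z$. All of these have $f\le f(z)$.

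(b) The phase ends when a copy with $f\ge f(x)$ is expanded. Just before that selection, $xW$ is covered by Lemma 1(b). By Lemma 1(a), applied to the later copy of $a$, it can only be covered by having been selected itself. ∎

### 3.3 The Upper Bound

Lemma 2(b) explains why nesting does not compound. A later member of a family can only repeat descents made by the earlier members. If the $i$-th member repeats the $r$-th cheapest descent, it competes with about $ir$ copies, so we expect $ir\le m$.

This inequality can fail when a costly descent is completed before a cheap one. The main work is to show that each failure is paid for by an expansion lost one level down.

Fix an inner node $a$, write $D=D(m)$, and define
$$\Gamma(a)=m,\qquad \Gamma(u)=D+\sum_{w:\ u\succ w\succ a}\Gamma(w)\quad\text{for }u\succ a .$$
The *yield* of a family is the number of expansions of $a$ that belong to its members. A member is *productive* if at least one of them belongs to it.

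**Lemma 3.** *A family of type $u\succeq a$ with $k$ productive members has yield at most $\Gamma(u)-(m-k)$.*

*Proof.* We use induction along $\succ$. If $u=a$, the yield is $k$. If $k=0$, the claim holds because $\Gamma(u)\ge m$. So let $u\succ a$ and $k\ge1$, and let the members be $y_1,y_2,\dots$ in order.

*Step 1: repeated descents.* Let $E_i$ be the set of descents $W$ to $a$ such that $y_iW$ is in the phase of $y_i$. By Lemma 2(b), $E_1\supseteq E_2\supseteq\cdots$. List $E_1$ as $W_1,W_2,\dots$, and let $q_r$ be the number of sets $E_i$ containing $W_r$. Choose the list in order of non-decreasing cost, with ties in order of non-increasing $q_r$. The yield is $\sum_rq_r$, and $k\ge q_1$.

Put $q=q_r$. By Lemma 2(b), all copies $y_jW_s$ with $j<q$ and $s\le r$ are expanded before $y_qW_r$, and none of them costs more. Lemma 1(a) gives
$$(q_r-1)\,r\le m-1. \tag{1}$$
Thus $q_r=1$ for $r\ge m$, and $q_r\le\lfloor m/r\rfloor+1$ in general. Call an index $r\le m$ *exceptional* if $q_r\,r>m$. Such an index has $q_r\ge2$.

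*Step 2: if $r$ is exceptional, some $W_s$ satisfies*
$$c(W_s)<c(W_r)\quad\text{and}\quad\mathrm{peak}(W_s)\ge\mathrm{peak}(W_r).\tag{2}$$
Suppose not, and put $q=q_r$. The copy $y_qW_r$ belongs to a child of $y_q$ whose $f$-value is $f(y_q)+\mathrm{peak}(W_r)$. Just before this child is selected, every $y_qW_s$ with $c(W_s)<c(W_r)$ is covered, by Lemma 1(b). Since $y_qW_r$ is still to be expanded, Lemma 1(a) shows that these copies have themselves been expanded.

If $s\le r$ and $c(W_s)=c(W_r)$, then $q_s\ge q$, so $y_qW_s$ is expanded as well. Hence all $qr$ copies $y_jW_s$ with $j\le q$ and $s\le r$ are expanded, and the last of them has the largest cost. Lemma 1(a) gives $qr\le m$, a contradiction.

*Step 3: charging the exceptional indices.* From now on, $w$ ranges over the nodes with $u\succ w\succeq a$. Let $k_w$ be the number of productive children of $y_1$ of type $w$. We show that the number $e$ of exceptional indices satisfies
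$$e\le\sum_w(m-k_w).\tag{3}$$

Let $X$ consist of those copies $x$ of $a$ in the phase of $y_1$ for which fewer than $m$ copies of $a$ in that phase cost at most $g(x)$. Then $|X|<m$. Any copy of $a$ in the phase that costs no more than a member of $X$ is also in $X$.

For each productive child of $y_1$, choose a cheapest expansion of $a$ belonging to it, and call this its *lead*. Within a family, the costs of the leads are non-decreasing. This is immediate for $w=a$, and follows from Lemma 2(b) otherwise.

For $k_w\ge1$, let $\lambda_w$ be the last lead of type $w$, and define $X_w$ as follows.

- If $\lambda_w\in X$, then $X_w$ is $X$ without the leads of type $w$.
- If $\lambda_w\notin X$, then $X_w$ consists of the members of $X$ that are expanded before $\lambda_w$ and are not leads of type $w$.

In both cases $|X_w|\le m-k_w$. In the first case, all $k_w$ leads lie in $X$. In the second, the members of $X_w$ and the other $k_w-1$ leads precede $\lambda_w$ and cost no more, so Lemma 1(a) applies.

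It remains to show that, for exceptional $r$, the copy $x=y_1W_r$ lies in some $X_w$. Since $y_2W_r$ is expanded, Lemma 1(a) gives $x\in X$. Let $x$ belong to the child $z$ of $y_1$, of type $w$.

Suppose that $x$ is not the lead of $z$. The lead of $z$ is in $X$. So either $\lambda_w\in X$, or $\lambda_w$ belongs to a child later than $z$. In both cases $x\in X_w$.

Suppose that $x$ is the lead of $z$. Take $W_s$ as in (2), and let $y_1W_s=z'V$ belong to the child $z'$, of type $w'$. By Lemma 2(a), $f(z')\ge f(z)$. Let $z''$ be any child of type $w'$ that is not later than $z$. Then $f(z'')\le f(z')$, and so
$$g(z''V)\le g(z'V)<g(x)\le g(y_2W_r).$$
Therefore $z''V$ is an expansion belonging to $z''$. This is trivial if $V$ is empty, and follows from Lemma 2(b) otherwise. So the lead of $z''$ is strictly cheaper than $x$, and lies in $X$.

This has two consequences. First, $w'\ne w$, since otherwise we could take $z''=z$. Second, if $\lambda_{w'}\notin X$, then $\lambda_{w'}$ belongs to a child later than $z$. Hence $x\in X_{w'}$, which proves (3).

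*Step 4: summation.* By induction, $|E_1|\le\sum_w\big(\Gamma(w)-(m-k_w)\big)$. Adding (3) gives
$$|E_1|+e\le\sum_w\Gamma(w)=m+\Gamma(u)-D.$$
By (1), the yield minus $k$ is at most
$$\sum_{r\ge2}q_r\le|E_1|-1+\sum_{r=2}^m\big(\lfloor m/r\rfloor-1\big)+e=|E_1|+e+D-2m\le\Gamma(u)-m.\qquad∎$$

**Theorem 1 (expansions per node).** *For any heuristic and any tie-breaking in step 2, m-A\* expands an inner node $a$ at most $m+\chi(a)D(m)$ times.*

*Proof.* Every expansion of $a$ belongs to a child of the start copy of some type $u\succeq a$. Each such family has at most $m$ members, so Lemma 3 bounds the total by $\sum_{u\succeq a}\Gamma(u)$. For $u\succ a$, the recurrence shows that $\Gamma(u)$ is $D$ times the number of chains from $u$ down to $a$. ∎

### 3.4 The Bound Is Attained

**Theorem 2 (tightness).** *For every $m$ and every strict partial order on $N$ elements, there is an instance with positive costs, an admissible heuristic and this descent order, on which m-A\* expands every inner node $a$ exactly $m+\chi(a)D(m)$ times. This holds under any tie-breaking.*

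*Proof. The instance.* Number the elements $1,\dots,N$ so that $u\succ v$ implies $u>v$. Let $h(v)=3\cdot2^v+v$, with $h=0$ at the start and at a single goal. The arcs are:

| Arc | Cost |
|---|---|
| $n_0\to v$ | $2^{N+2}-3\cdot2^v$ |
| $u\to v$, for $u\succ v$ | $2^{u+1}-3\cdot2^v$ |
| loop at $v$ | $m^{-v}$ |
| $v\to$ goal | $2^{N+3}$ |

The goal arcs make $h$ admissible. An arc $u\to v$ with $u\succ v$ has reduced cost $v-u-2^u<0$, so the descent order is the given one.

Write a copy of an inner node as a *word* $(v_1,k_1)\cdots(v_l,k_l)$. Here $v_1\succ\dots\succ v_l$ are the nodes visited, and the *digit* $k_j$ counts the loops taken at $v_j$. Then
$$f=2^{N+2}+v_l-\sum_{j<l}2^{v_j}+\sum_{j\le l}k_jm^{-v_j}.\tag{4}$$
By Lemma 1(a), expanded words have all digits below $m$, and we consider only such words. The last sum in (4) is then a base-$m$ fraction smaller than 1. No goal copy is selected while an inner copy is in OPEN.

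Equation (4) gives two rules for comparing words that end at the same node.

- **(i)** If their node sequences differ, the word with the larger node at the first difference is cheaper.
- **(ii)** If their node sequences agree, the word with the smaller digit at the *last* difference is cheaper.

*A criterion for expansion.* Order pairs by node and then by digit, and order words lexicographically. A *rival* of $\pi$ is a cheaper word for the same node that precedes $\pi$ in this order. We claim that a generated word $\pi$ with fewer than $m$ rivals is expanded.

Consider the first moment after its generation at which OPEN has no copy with $f\le f(\pi)$. By Lemma 1(b), $\pi$ is then covered. So it suffices to show that no word $\tau$ for the same node that follows $\pi$ has been expanded by that moment.

Let $\omega$ be the common initial part of the two words, and let $\tau'$ be $\omega$ followed by the next pair of $\tau$. By (4), every prefix of the path $\pi$ beyond $\omega$ has $f<f(\tau')$. From the expansion of $\omega$ until $\pi$ is generated, one of these prefixes is in OPEN. From then until the moment in question, OPEN has a copy with $f\le f(\pi)$. So $\tau'$ has not been selected, and neither has $\tau$.

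*The expanded words.* The *greedy chain* from $u$ down to $a$ always steps from its current node $v$ to the largest $w$ with $v\succ w\succeq a$. Each of its initial segments is again a greedy chain. Consider the following words ending at $a$.

- **(A)** Any chain, with all digits zero except possibly the last. There are $m(1+\chi(a))$ such words.
- **(B)** Any chain ending at a node $u\succ a$, continued by the greedy chain from $u$ to $a$. The digit at $u$ is $i-1$ and the next digit is $r-1$, where $i\ge2$, $r\ge1$ and $ir\le m$. All other digits are zero. There are $\chi(a)(D(m)-m)$ such words.

These words are distinct, since in (B) the first nonzero digit identifies $u$.

By (i), a rival first differs from $\pi$ by having a smaller digit at the same node. So a word of kind (A) has at most $m-1$ rivals.

A rival of a word of kind (B) agrees with it before $u$, and has digit at most $i-1$ at $u$. By (i) it continues along the greedy chain. By (ii) its next digit is at most $r-1$, and its later digits vanish. So there are at most $ir-1<m$ rivals.

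Removing the last arc from a word of kind (A) or (B) leaves the start copy or a word of one of these kinds. By induction on the number of arcs, all these words are expanded. Their number is $m+\chi(a)D(m)$, which matches Theorem 1. ∎

Cycles are not essential. We may delete the loops and replace each arc into an inner node $v$ by $m$ parallel arcs, with extra costs $km^{-v}$ for $0\le k<m$. The words and the proof are unchanged, and the graph is acyclic.

### 3.5 The Impact of the Number of Inconsistent Nodes

**Corollary 1 (exact worst case).** *Over all instances with $N$ inner nodes, at most $p\le N$ of them inconsistent, and an admissible heuristic, the maximum number of expansions of m-A\* is*
$$1+Nm+\big((N-p+1)2^p-N-1\big)D(m).$$
*With no restriction on $p$, it is $1+Nm+(2^N-N-1)D(m)$.*

*Proof.* A descent can start only at an inconsistent node. Take $p$ nodes that include all the inconsistent ones, and list them from the top of a linear extension of $\succ$. The $i$-th has $\chi\le2^{i-1}-1$, and each of the other $N-p$ nodes has $\chi\le2^p-1$. Sum the bounds of Theorem 1 and add one for the start. For equality, apply Theorem 2 to a chain of $p$ elements placed above an antichain of $N-p$ elements. ∎

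For $p=0$ we recover the consistent bound $1+Nm$. For every $p$, the worst-case excess over that bound is exactly $D(m)$ times the worst-case excess of A*. For instance, with $m=100$ a single inconsistent arc can cause 582 expansions of one node.

## 4 Martelli's Rule for the m Best Solutions

Algorithm B (Martelli 1977) avoids the exponential behavior of A* by changing the selection rule. Let m-B be Algorithm 1 with that rule in step 2. It keeps a threshold $F$, initially $-\infty$. If OPEN has copies with $f<F$, it selects one of minimum $g$ among them. Otherwise it selects a copy of minimum $f$, which we call a *pivot*, and sets $F$ to its $f$-value.

**Theorem 3 (exact worst case of m-B).** *Algorithm m-B expands an inner node $a$ at most $m+\beta(a)D(m)$ times, with equality at every inner node of the instances of Theorem 2. Its worst case over $N$ inner nodes is therefore exactly $1+Nm+\binom N2D(m)$.*

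*Proof.* The *round* of a pivot consists of the selections after it and before the next pivot. Pivots have non-decreasing $f$, and within a round the selections have non-decreasing $g$. Every expansion in the round of an inner pivot $y$ is $yW$ for a descent $W$. Lemma 2(b) holds for rounds, with the same proof.

The expansions of $a$ that are pivots, or that lie in the round of the start, have non-decreasing costs. So there are at most $m$ of them.

Now let $y_1,y_2,\dots$ be the pivots that are copies of some $u\succ a$. Suppose that the round of $y_i$ expands the copies $y_iW_1,\dots,y_iW_r$ of $a$, in this order. Then all $y_jW_s$ with $j\le i$ and $s\le r$ are expanded, and $y_iW_r$ is the last and costliest. So $ir\le m$ by Lemma 1(a). Summing over $i$ gives at most $D(m)$ for each $u$.

On the instances of Theorem 2, equation (4) shows that the inner pivots are words of one pair, in increasing order. Every longer word that is expanded lies in the round of its first pair. Apply Lemma 1(b) just before the first pivot whose $f$-value exceeds that of the first pair of a word $\pi$. It follows that $\pi$, if generated, is expanded unless $m$ cheaper words for its node have a first pair no larger than its own.

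Consider the $m$ words $(a,k)$. Consider also the words built as in (B) that begin at $u$, now allowing $i=1$. There are $\beta(a)D(m)$ of the latter. By (i) and (ii), the numbers of competing words are at most $k$ and $ir-1$, respectively. Removing the last arc again leaves the start or a word of these kinds, so all of them are expanded. Finally, $\sum_a\beta(a)\le\binom N2$, with equality for a total order. ∎

## 5 Comparison with A* on the Same Instance

A heuristic may have many chains and still cause few reopenings in A*. Could asking for more solutions then trigger exponentially many? A fair comparison must let A* cover the same range of $f$-values as m-A*.

Call an expansion *improving* if it is strictly cheaper than all earlier expansions of its node.

**Proposition 2.** *The improving expansions of m-A\*, viewed as pairs of a node and a cost, form an initial segment of a run of A\* on the same graph with the goals removed, for some tie-breaking.*

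*Proof.* Label each node with the least cost generated for it so far. Call it open if its label is below the cost of each of its expansions so far. Non-improving expansions change neither the labels nor the set of open nodes. Every open node has a copy in OPEN whose cost is its label. Hence an improving expansion takes an open node of minimum $f$, at its label, and updates the labels just as A* does. ∎

Under the assumptions of Proposition 1, this run of A* expands only copies with $f\le C_m^*$.

**Theorem 4 (instance-wise overhead).** *Let $m\ge2$.*

*(a) A run of m-A\* with $I$ improving expansions makes at most $I\big(1+\binom{N+1}2D(m-1)\big)$ expansions.*

*(b) For $N=3t$ there is an acyclic instance, with parallel arcs and an admissible heuristic, on which A\* expands each node once even with the goals removed, while m-A\* makes at least $t^3D(\lfloor m/2\rfloor)$ expansions.*

*The worst-case ratio of expansions to improving expansions is thus $\Theta(N^2m\log m)$.*

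*Proof.* (a) Assign each non-improving expansion of $a$ to its highest non-improving ancestor in the tree of phases, which may be itself. That ancestor lies in a family of some type $u\succeq a$ whose parent is improving. There are at most $I\binom{N+1}2$ choices of the parent, $u$ and $a$. It suffices to bound the contribution of each choice by $D(m-1)$.

Let $y$ be the $j$-th non-improving member of the family. At least $j$ copies of $u$ of cost at most $g(y)$ are expanded before $y$. If $u=a$, this gives $j\le m-1\le D(m-1)$.

If $u\succ a$, the phases of these $j$ copies are disjoint and end before $y$, because there is no descent from $u$ to itself. Suppose that $r$ expansions of $a$ belong to $y$. By Lemma 2(b), each of the $j$ earlier copies makes the same $r$ descents. Lemma 1(a), applied to the costliest of the $r$ expansions, gives $jr\le m-1$. Summing over $j$ gives $D(m-1)$.

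(b) On an acyclic graph we may prescribe the reduced costs freely. Let $h(v)$ be a large constant times the number of arcs on a longest inner path from $v$, which makes all inner arc costs positive. The $f$-values of the successors of the start may also be prescribed, up to a common shift. One sufficiently expensive goal arc makes $h$ admissible and postpones all goal selections.

Let $\mu=\lfloor m/2\rfloor$. Take nodes $s_i,u_i,a_i$ for $1\le i\le t$, with the goal arc leaving $a_t$. The start has an arc to $u_t$ giving $f=-t^2$, and an arc to each $s_i$ giving $f=i$. The other arcs are:

| Arcs | Reduced cost |
|---|---|
| $s_i\to u_j$, for all $i,j$ and $0\le k<\mu$ | $j-(t+1)i+k/m^2$ |
| $u_j\to u_{j-1}$ and $a_l\to a_{l+1}$ | $-2$ |
| $u_1\to a_1$, for $0\le r<\mu$ | $-2+r/m$ |

Call a copy *direct* if it begins with the arc $n_0\to u_t$. Direct copies are handled first. Each $u_l$ has one of them, and each $a_l$ has $\mu$. They include the cheapest copies of these nodes, so A* never reopens a node.

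Every other copy of $u_l$ or $a_l$ has a triple $(i,j,k)$, given by its second arc. After that arc its $f$-value is $j-ti+k/m^2<1$, and all later inner arcs decrease $f$. So m-A* handles the triples in lexicographic order, finishing one before starting the next.

Up to a constant depending on the node, such a copy costs
$$-(j+ti)+r/m+k/m^2,$$
where $r=0$ at the nodes $u_l$. Copies with an earlier pair $(i,j)$ are therefore costlier. Among the direct copies and those with triples up to its own, at most $\mu+(k+1)(r+1)-1$ other copies of its node cost no more. This is below $m$ whenever $(k+1)(r+1)\le\mu$. By Lemma 1(b) and induction along the path, all such copies are expanded. This gives $D(\mu)$ expansions of $a_l$ for each of the $t^3$ choices of $i,j,l$. ∎

## 6 Related Work

Earlier work falls into three groups. The first studies reopening for a single solution. After the examples of Johnson (1973) and Martelli (1977), variants of Algorithm B were given by Bagchi and Mahanti (1983) and Mérő (1984). Felner et al. (2011) examine when inconsistency is harmful and when it is useful. Helmert et al. (2019) obtain a near-linear number of expansions by budgeted search. Dividing a run at the successive maxima of $f$ is Martelli's idea, and analyzing a path through its largest $f$-value is standard (Dechter and Pearl 1985). Our phases apply these ideas recursively.

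The second group treats several solutions. Algorithm m-A* is developed further by Flerova, Marinescu, and Dechter (2016). The algorithms of Eppstein (1998), Aljazzar and Leue (2011), and Linares López and Herman (2024) represent paths by their deviations from a shortest-path tree. They do not expand copies, so our lower bounds do not apply to them. We know of no earlier tight bound for m-A* with $m>1$ and an inconsistent heuristic.

The third group concerns selection in sums of sorted lists (Frederickson and Johnson 1982). It is well known there that only pairs of ranks with $ir\le m$ are needed for the $m$ smallest sums. This observation is the source of $D(m)$. What is new here is that reopening can visit all these pairs once per chain, and that unsorted, nested phases cannot do worse.

## 7 Conclusion

We determined the exact worst-case number of expansions of m-A* with reopening, for every $m$ and every descent order, and did the same for Martelli's rule. In both cases, each reopening in the single-solution worst case becomes $D(m)$ excess expansions. On a given instance, the overhead relative to a continued run of A* is $O(N^2m\log m)$, and this is tight.

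These results concern two specific algorithms on ordinary search graphs. They are not lower bounds for the m-best problem itself, and the corresponding question for AND/OR graphs is left open.
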